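# A short proof of the error bound for adaptive sparse Laplacian shrinkage

Claude

*Autonomous unpublished manuscript*

Chen and Yang state that their adaptive sparse Laplacian shrinkage (AdaSLS) estimator has $l_2$-error of order $\sqrt{q\log p/n}$. We give a short, self-contained proof. The usual argument first shows that the error lies in a cone. We skip that step and move the error into the cone by adding a multiple of a sign vector. This removes an imported lasso lemma and an extra assumption on the Laplacian, and the bound extends by induction to every reweighting step. The printed theorem is false without three qualifications on which its original proof also relies. We state them and show by examples that none can be deleted. We also prove a corrected form of the companion theorem on sign consistency.

Keywords and phrases: Adaptive weight, Error bound, Laplacian matrix, Restricted eigenvalue, Sign consistency.

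## 1. INTRODUCTION

When the predictors of a sparse regression model are linked by a graph, it is natural to penalize both the size of the coefficients and their differences along edges. Li and Li [9] analyzed the sum of an $l_1$ penalty and a Laplacian quadratic penalty. Huang et al. [7] used a concave penalty in place of the first term, and Hebiri and van de Geer [6] allowed a general quadratic form in the second. Yang, Xia and Yang [12] stated an $l_2$-error bound for a Laplacian built from the graphical lasso. Chen and Yang [4] added the adaptive weights of Zou [14], updated them repeatedly, and named the procedure AdaSLS. Their main result, Theorem 1 of [4], is an $l_2$-error bound under a restricted eigenvalue condition.

Following Bickel, Ritov and Tsybakov [2], such bounds are proved by showing that the error belongs to the cone on which the design is well conditioned. The Laplacian term obstructs this step. Its bias is controlled only in the Euclidean norm, and it can be concentrated on a few irrelevant coordinates.

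In this paper, we observe that the error does not have to belong to the cone. Adding a vector with entries $\pm t$ on the $q$ relevant coordinates supplies $l_1$-mass $tq$ there. For suitable signs, it changes the prediction norm by at most $t\sqrt q$. This fact and the optimality condition prove the bound.

Section 2 defines the estimator and compares the argument with earlier ones. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 is a summary. All proofs are in the Appendix.

## 2. THE ESTIMATOR

### 2.1 Model and method

Let $y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix, $p\ge3$, and $\epsilon\sim N(0,\sigma^2I)$. The columns are normalized so that $C=X^{\mathrm T}X/n$ has unit diagonal. Write
$$\|v\|_C=\|Xv\|_2/\sqrt n,\qquad S=\{j:\beta_j\ne0\},\qquad q=|S|\ge1.$$
A symmetric adjacency matrix $A$ defines the Laplacian $L$ by $L_{jk}=-A_{jk}$ for $j\neq k$ and $L_{jj}=\sum_{k\ne j}|A_{jk}|$. This matrix is positive semidefinite.

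Given $\lambda_1>0$, $\lambda_2\ge0$ and weights $w_j\ge0$, the estimator $\hat\beta$ is any minimizer of
$$\frac1{2n}\|y-Xv\|_2^2+\lambda_1\sum_{j=1}^pw_j|v_j|+\frac{\lambda_2}2v^{\mathrm T}Lv.\tag{1}$$
The iteration starts from the lasso $\hat\beta^{[0]}$, which is the case $w_j\equiv1$, $\lambda_2=0$. For $m\ge1$, the iterate $\hat\beta^{[m]}$ minimizes (1) with
$$w_j=\begin{cases}1/|\hat\beta_j^{[m-1]}|,&\hat\beta_j^{[m-1]}\ne0,\\ n,&\hat\beta_j^{[m-1]}=0.\end{cases}\tag{2}$$
We have restored an absolute value that is missing in [4]. Like the proofs in [4], ours concern exact minimizers of (1), and not the individual coordinate sweeps used in computation.

### 2.2 Comparison

The proof in [4] has three stages. It first uses the bound $2\lambda_2\|L\beta\|_\infty\le\lambda_1$, although the hypotheses of the theorem give only $\lambda_2\|L\beta\|_2\le\sqrt q\lambda_1$. It then appeals to Lemma 6.3 of [3] to place the error in the cone. Finally, it expands the objective into three terms and estimates each of them. Our argument omits the first two stages and replaces the third by one inequality.

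Two other arguments are close to ours.

- Huang and Zhang [8, Lemma 1 and Theorem 1] treat the weighted lasso with a general convex loss, and our starting inequality (6) is their basic inequality. Their cone step needs coordinatewise control of the gradient, which here includes $\lambda_2L\beta$.
- Hebiri and van de Geer [6, Theorem 1] measure $L\beta$ in the Euclidean norm, as we do. They assume a restricted eigenvalue condition for $C+\lambda_2L$ on a wider cone, built on an enlarged support.

The induction over reweighting steps follows [8, 13]. Inequalities valid outside the cone are used by de Castro [5], among others. Averaging over normalized columns is familiar from Maurey's method, which relates sparse and restricted eigenvalues [1, 10]. The step we have not seen elsewhere is the shift by a sign vector, which needs the eigenvalue condition at the single support $S$.

## 3. THEORETICAL RESULTS

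We work in the regime of [4]: $p=O(e^{n^{c_1}})$ and $q=O(n^{c_2})$, with $c_1>0$ and $c_1+c_2<1$. In particular, $q\log p/n\to0$. We also keep its tuning,
$$\lambda_1=4\sigma\sqrt{\log p/n},\qquad\lambda_2\Lambda_{\max}(L)\|\beta\|_2\le\sqrt q\,\lambda_1,\tag{3}$$
and its condition on the design.

**Condition 1.** *For some constants $\kappa,\kappa_0>0$, the inequality $\|v\|_C^2\ge\kappa\|v\|_2^2$ holds on the cone*
$$G(S)=\{v:\|v_{S^c}\|_1\le\kappa_0\|v_S\|_1\}.$$

Theorem 1 of [4] asserts that Condition 1 and (3) imply
$$\|\hat\beta-\beta\|_2\le K\sqrt{q\log p/n}\tag{4}$$
for a constant $K$, with probability $1-o(e^{-n^{c_1}})$. (The minus sign in the exponent is absent from that statement but present in its proof.) Read literally, this is false, as Section 4 shows. The original proof relies on three further facts:

- The weights on $S$ are bounded. Under (2), this excludes very small nonzero coefficients.
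- The cone is wide enough. The cited lemma of [3] has cone constant $3$.
- The dimension $p$ does grow exponentially, since the failure probability is bounded by a power of $p$.

We therefore state the role of the weights explicitly and give probabilities that are valid for every $p$.

**Condition 2.** *For a constant $b\ge0$,*
$$\|w_S\|_2\le b\sqrt q\qquad\text{and}\qquad\min_{j\notin S}w_j\ge a:=\frac12+\frac{2b+3}{\kappa_0\sqrt\kappa}.$$

**Theorem 1.** *Assume Condition 1 and (3), and put $\pi_p=1/(p\sqrt{\log p})$.*

*(i) With probability at least $1-\pi_p$, every minimizer of (1) whose weights satisfy Condition 2 obeys (4) with $K=8\sigma(2b+3)/\kappa$.*

*(ii) Let $\kappa_0\ge19$, and let $L$ be nonrandom with $2\lambda_2\|L\beta\|_\infty\le\lambda_1$. With probability at least $1-\pi_p-7qp^{-1.28}$, every minimizer of (1) with $\max_{j\in S}w_j\le1\le\min_{j\notin S}w_j$ obeys (4) with $K=8\sigma/\kappa$.*

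*(iii) Let $\kappa_0\ge3$ and $\min_{j\in S}|\beta_j|\ge\beta_*$ for a constant $\beta_*>0$. For all large $n$, with probability at least $1-\pi_p$, all iterates $\hat\beta^{[m]}$, $m\ge0$, obey (4) with $K=8\sigma(4/\beta_*+3)/\kappa$.*

*If $p\asymp e^{n^{c_1}}$, each of these probabilities is $1-o(e^{-n^{c_1}})$.*

Part (i) carries the new argument. It holds for every $\kappa_0>0$ and assumes nothing about $L\beta$ beyond (3).

Part (iii) is the error bound for AdaSLS itself. It has no hypothesis on the weights, because rule (2) produces Condition 2 at every step. The bound also passes to every limit point of the iterates. In (i) and (iii), $L$ may depend on the data and change between steps, provided (3) holds. This covers the adjacency matrices that [4] builds from partial residuals.

Part (ii) is the standard argument. It covers weights smaller than $a$ under the extra Laplacian bound used in [4].

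For sign consistency, let $C_S,L_S$ denote the $S\times S$ blocks and $C_{S^c},L_{S^c}$ the $S^c\times S$ blocks. Put $\gamma_j=w_j\,\mathrm{sign}(\beta_j)$ for $j\in S$. The next condition is Condition 2 of [4], which goes back to [9]. We include the weights in $\gamma_S$, whereas the optimality equations in [4] omit them.

**Condition 3.** *The eigenvalue $\mu=\Lambda_{\min}(C_S)$ is positive and, for a constant $\eta>0$,*
$$\Big\|(C_{S^c}+\lambda_2L_{S^c})(C_S+\lambda_2L_S)^{-1}\Big[\gamma_S+\frac{\lambda_2}{\lambda_1}L_S\beta_S\Big]-\frac{\lambda_2}{\lambda_1}L_{S^c}\beta_S\Big\|_\infty<1-\eta.$$

**Theorem 2.** *Let $L$ be nonrandom. Assume (3), Condition 3, and $\min_{j\in S}|\beta_j|\ge8\sigma\mu^{-1}\sqrt{q\log p/n}$. Suppose that $w_j\le1$ on $S$ and $w_j\ge5/3-\eta$ on $S^c$. Then, with probability at least $1-\pi_p-qp^{-1.03}$, the minimizer of (1) is unique and*
$$\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta).$$
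*If $p\asymp e^{n^{c_1}}$, this probability is $1-o(e^{-n^{c_1}})$.*

This is Theorem 2 of [4], with its constants unchanged and a requirement on the weights added. Its proof uses the primal–dual witness method of Wainwright [11], and we claim no new method for it.

## 4. COUNTEREXAMPLES

The following examples show that the qualifications above cannot be deleted. We do not claim that their numerical constants are optimal. Throughout, $S=\{1\}$, $\lambda_2=0$, $z=X^{\mathrm T}\epsilon/n$, and $n$ is large. We take $p\asymp e^{n^{c_1}}$ except in Example 3.

**Example 1 (a small coefficient).** Let $X_1$ be orthogonal to all other columns. Condition 1 holds for any $\kappa_0$, with $\kappa=1/(1+\kappa_0^2)$. The coordinate $\hat\beta_1$ is obtained by soft thresholding $\beta_1+z_1$ at level $\lambda_1w_1$.

Take $\beta_1=\sqrt{\lambda_1}/2$. On the event $|z_1|\le\lambda_1/2$, whose probability tends to one, we have $0<\hat\beta_1^{[0]}<\beta_1$. The next threshold exceeds $\lambda_1/\beta_1=4\beta_1$, so $\hat\beta_1^{[1]}=0$. From then on the threshold is $n\lambda_1$, and the coordinate stays at zero. The error is at least $\sqrt{\lambda_1}/2$, whereas (4) claims $O(\lambda_1)$. The sign is also wrong, although Condition 3 and the signal bound of Theorem 2 hold.

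**Example 2 (a narrow cone).** For $\kappa_0=1/2$ and $v\in G(S)$, every normalized design satisfies
$$\|v\|_C\ge|v_1|-\|v_{S^c}\|_1\ge|v_1|/2.$$
Thus Condition 1 holds with $\kappa=1/5$, and likewise for $S=\{2\}$. If $X_1=X_2$, the first two coordinate vectors give the same law of $y$. No estimator is consistent at both.

**Example 3 (slow growth of $p$).** Use the design of Example 1 with $p=n$ and $\beta_1=1$. For any weights, $\hat\beta_1\le\max(1+z_1,0)$. Hence (4) fails when $z_1<-K\sqrt{\log n/n}$. This event has probability $n^{-K^2/(2\sigma^2)+o(1)}$, which is not $o(e^{-n^{c_1}})$.

**Example 4 (a small margin $\eta$).** Take unit weights, $\beta_1=1$, $C_{12}=0.9$, and $C_{1j}=0$ for $j>2$. Condition 3 holds with $\eta=0.05$. If the signs are correct, the optimality conditions force $z_2-0.9z_1\le0.1\lambda_1$. This fails with probability $p^{-8/19+o(1)}$, which is not $o(e^{-n^{c_1}})$.

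## 5. SUMMARY

The error bound for AdaSLS follows from one optimality inequality and one shift into the cone. The argument needs no coordinatewise bound on the Laplacian bias and no lemma from lasso theory. The proof of Theorem 1 uses only positive semidefiniteness of $L$, so it also applies to the adaptive elastic net and to other quadratic penalties that satisfy (3).

## APPENDIX

Put $z=X^{\mathrm T}\epsilon/n\sim N(0,\sigma^2C/n)$ and $g=\lambda_2L\beta$. By (3), $\|g\|_2\le\sqrt q\lambda_1$.

A standard normal variable $N$ satisfies $P(|N|\ge x)\le e^{-x^2/2}/x$ for $x>0$. So, for a centered Gaussian variable $\xi$ with variance at most $\sigma^2/n$ and any $\theta\ge1/4$,
$$P(|\xi|\ge\theta\lambda_1)\le p^{-8\theta^2}/\sqrt{\log p}.\tag{5}$$
By a union bound, the event $E=\{\|z\|_\infty\le\lambda_1/2\}$ has probability at least $1-\pi_p$.

***Proof of Theorem 1.*** We work on $E$ and set $u=\hat\beta-\beta$. The optimality condition for (1) is
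$$(C+\lambda_2L)u+\lambda_1\tau=z-g,\qquad|\tau_j|\le w_j,\quad\tau_j\hat\beta_j=w_j|\hat\beta_j|.$$
Take the inner product with $u$. Since $u^{\mathrm T}Lu\ge0$, and $u_j=\hat\beta_j$ on $S^c$,
$$\|u\|_C^2+\lambda_1\sum_{j\notin S}w_j|u_j|\le u^{\mathrm T}(z-g)+\lambda_1\sum_{j\in S}w_j|u_j|.\tag{6}$$

*Part (i).* We have $u^{\mathrm T}z\le\frac12\lambda_1(\sqrt q\|u\|_2+\|u_{S^c}\|_1)$. Applying Cauchy–Schwarz to the other terms on the right of (6), and using Condition 2, gives
$$\|u\|_C^2+(a-\tfrac12)\lambda_1\|u_{S^c}\|_1\le(b+\tfrac32)\lambda_1\sqrt q\,\|u\|_2.\tag{7}$$
By the definition of $a$, it follows that $\|u_{S^c}\|_1\le\kappa_0qt$, where $t=\frac12\sqrt{\kappa/q}\,\|u\|_2$.

Consider the vectors $s$ with entries $\pm1$ on $S$ and $0$ elsewhere. The average of $\|s\|_C^2$ over them is $\sum_{j\in S}C_{jj}=q$. Choose one with $\|s\|_C\le\sqrt q$, and replace it by $-s$ if necessary so that $s^{\mathrm T}u\ge0$. Then $v=u+ts$ satisfies
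$$\|v\|_2\ge\|u\|_2,\qquad\|v_S\|_1\ge s^{\mathrm T}v\ge qt,\qquad v_{S^c}=u_{S^c}.$$
Hence $v\in G(S)$, and Condition 1 yields
$$\sqrt\kappa\,\|u\|_2\le\|v\|_C\le\|u\|_C+t\sqrt q=\|u\|_C+\tfrac12\sqrt\kappa\,\|u\|_2.$$
Together with (7), this gives
$$\tfrac14\kappa\|u\|_2^2\le\|u\|_C^2\le(b+\tfrac32)\lambda_1\sqrt q\,\|u\|_2,$$
which is (4) with the stated $K$.

*Part (ii).* Suppose $\|z-g\|_\infty\le\theta\lambda_1$ with $\theta<1$. For the weights of this part, (6) gives
$$\|u\|_C^2+(1-\theta)\lambda_1\|u_{S^c}\|_1\le(1+\theta)\lambda_1\|u_S\|_1.\tag{8}$$
If $\kappa_0\ge(1+\theta)/(1-\theta)$, then $u\in G(S)$ and $\kappa\|u\|_2^2\le2\lambda_1\sqrt q\|u\|_2$. This is (4) with $K=8\sigma/\kappa$.

It remains to justify $\theta=0.9$. We know $\|g\|_\infty\le\lambda_1/2$, and fewer than $7q$ indices have $|g_j|>0.4\lambda_1$. By (5), all of these indices have $|z_j|\le0.4\lambda_1$, except with probability at most $7qp^{-1.28}$. On $E$, we then have $|z_j|+|g_j|\le0.9\lambda_1$ for every $j$.

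*Part (iii).* Let $b=2/\beta_*$ and let $r$ be the right side of (4). Take $n$ so large that $n\ge a$ and $r\le\min(\beta_*/2,1/a)$. For the lasso, (8) holds on $E$ with $g=0$ and $\theta=1/2$. As $\kappa_0\ge3$, we get $\|\hat\beta^{[0]}-\beta\|_2\le r$.

If $\|\hat\beta^{[m-1]}-\beta\|_2\le r$, then (2) gives $w_j\le2/\beta_*$ on $S$ and $w_j\ge\min(n,1/r)\ge a$ on $S^c$. Part (i), on the same event $E$, gives $\|\hat\beta^{[m]}-\beta\|_2\le r$. The claim follows by induction. □

***Proof of Theorem 2.*** Set $H=C+\lambda_2L$, $M=C_S+\lambda_2L_S$ and $Q=\mu M^{-1}$. Then $0\preceq Q\preceq I$ and $\mu\le1$. The signal bound reads $\mu|\beta_j|\ge2\sqrt q\lambda_1$ on $S$, so (3) gives $\lambda_2\Lambda_{\max}(L)\le1/2$. Define
$$u_S=M^{-1}(z_S-\lambda_1\gamma_S-g_S),\qquad u_{S^c}=0.$$
We show that $\beta+u$ has the signs of $\beta$ and is the unique minimizer.

*Noise.* Since $QC_SQ\preceq QMQ=\mu Q\preceq I$, each entry of $Qz_S$ has variance at most $\sigma^2/n$. For $j\notin S$, put $\xi_j=z_j-H_{jS}M^{-1}z_S$. Then $\xi_j=v^{\mathrm T}z$, where $v_j=1$, $v_S=-M^{-1}H_{Sj}$, and the other entries of $v$ vanish. We have
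$$v^{\mathrm T}Cv\le v^{\mathrm T}Hv=H_{jj}-H_{jS}M^{-1}H_{Sj}\le3/2.$$
Apply (5) to the entries of $Qz_S$ with $\theta=0.36$, and to $\sqrt{2/3}\,\xi_j$ with $\theta=1/2$. With the stated probability,
$$\|Qz_S\|_\infty<0.36\lambda_1\qquad\text{and}\qquad\max_{j\notin S}|\xi_j|\le\tfrac23\lambda_1.$$

*Signs.* We first check that $\|Q\gamma_S\|_\infty\le\sqrt q-0.36$ when $q\ge2$.

- For $q\ge3$, the operator norm of $Q-I/2$ is at most $1/2$, as in the usual proof of Buzano's inequality. Thus $\|Q\gamma_S\|_\infty\le(1+\sqrt q)/2\le\sqrt q-0.36$.
- For $q=2$, say $S=\{1,2\}$, we have $M_{jj}-|M_{12}|\ge1-|C_{12}|=\mu$. Thus $\|Mx\|_\infty\ge\mu\|x\|_\infty$ for all $x$, and $\|Q\gamma_S\|_\infty\le1<\sqrt2-0.36$.

As $\|Qg_S\|_\infty\le\sqrt q\lambda_1$, we obtain $\mu|u_j|<2\sqrt q\lambda_1\le\mu|\beta_j|$ on $S$.

For $q=1$, say $S=\{1\}$, we have $\mu=1$ and $M\le3/2$, so $|z_1|<0.54\lambda_1$. Then $M(\beta_1+u_1)=\beta_1+z_1-\lambda_1\gamma_1$ has the sign of $\beta_1$, because $|\beta_1|\ge2\lambda_1$.

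*Optimality.* The smooth part of (1) has gradient $\rho=Hu+g-z$ at $\beta+u$. By construction, $\rho_S=-\lambda_1\gamma_S$. For $j\notin S$, Condition 3 gives
$$|\rho_j|<|\xi_j|+(1-\eta)\lambda_1\le\lambda_1w_j.$$
Since the signs on $S$ are correct, moving from $\beta+u$ to $\beta+u+d$ increases (1) by at least
$$\tfrac12d^{\mathrm T}Hd+\sum_{j\notin S}(\lambda_1w_j-|\rho_j|)\,|d_j|.$$
This is positive for every $d\ne0$, because $H\succeq0$ and $M\succ0$. □
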